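\documentclass[oneside,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title{Sampling Efficiency of Exact Binomial Tests:\\ A Short Proof through Fractional Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider outbreak detection by exact binomial tests in two subpopulations, where an outbreak raises the higher baseline prevalence by at least as large a factor as the lower one. Stoepker (2024) showed that a proportionally smaller sample from the high-prevalence subpopulation loses no power beyond a rounding term, provided the level and power of the reference test are separated from $1/2$ by explicit margins. We give a short, self-contained proof of this theorem. We interpolate the binomial distribution function linearly in the sample size and differentiate it once at fixed mean. The sign of this derivative compares the two tests and also locates the binomial median, so neither Hoeffding's extremal theorem nor an external median bound is needed.
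\end{abstract}

\section{Introduction}\label{sec:intro}

A surveillance programme that can choose which subpopulation to sample needs to know how that choice affects the required sample size. A normal approximation suggests that, for a given relative rise in a small prevalence, the sample size should be inversely proportional to the prevalence. For exact tests this is less evident, since their power is not even monotone in the sample size \citep{Chernick2002}. \citet{Stoepker2024} proved a finite-sample version of the rule, with a rounding term and with conditions on the level and power. It is stated as Theorem~\ref{th:main} below, and our purpose is to simplify its proof.

\paragraph{Contributions.} The original proof, which is the only one we know of, imports three results: the extremal theorem of \citet{Hoeffding1956} for sums of independent Bernoulli variables, the location of the binomial median, and a bound of \citet{Herzog1947} on binomial probabilities. From these it derives several inequalities for quantile functions. As the reduced sample size $n_1$ need not be an integer, it compares distribution functions at $\ceil{n_1}$ and quantiles at $\floor{n_1}$, each through an auxiliary success probability, and then joins the two comparisons.

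We work at the fractional sample size itself. The argument then rests on a single derivative, equation~\eqref{eq:derivative}, whose sign can be read off directly. This shortens the proof in three ways.
\begin{itemize}[noitemsep]
\item The derivative replaces Hoeffding's theorem. There is no extremal problem to solve, and the strict inequality needs no analysis of equality cases.
\item Moving the success probability to $1/2$ gives the median bound from the same derivative, by the symmetry of a fair coin.
\item The levels and the powers of the two tests are compared in one line each, without ceilings, auxiliary success probabilities or quantile lemmas.
\end{itemize}
Herzog's bound is the source of the constant $2e$ in the theorem, and we retain it. We include a proof of it as well, so that only elementary calculus is assumed.

\paragraph{Related work.} The plan of placing the critical value between the null and alternative means, and then comparing distributions of equal mean, is that of \citet{Stoepker2024}. For integer sample sizes, our Lemma~\ref{lem:mono} is the inequality that \citet[Theorem~2.1]{Anderson1967} deduced from Hoeffding's theorem. \citet{Pinelis2020} proved that case directly using incomplete beta integrals. Varying Bernoulli parameters while fixing their sum is a method of Chebyshev and \citet{Hoeffding1956}. We follow one explicit path of this kind, along which the majorization theorem of \citet{Gleser1975} also gives monotonicity for thresholds at distance at least two from the mean.

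The location of the binomial median is classical \citep{Jogdeo1968,Kaas1980}. Its connection with Hoeffding's inequalities appears in \citet{Jogdeo1968} and in \citet{Wiklund2023}. The latter reaches the value $1/2$ through the central limit theorem, and also studies a different interpolation, by beta distributions. We claim no novelty for the median bound or for Herzog's bound. What we add is the organization of the proof around the linear interpolation and its derivative.

\section{Sampling efficiency in the static setting}\label{sec:setting}

Subpopulation $j\in\{1,2\}$ has a known baseline prevalence $p_j$ and an actual prevalence $q_j$, both in $(0,1]$. The number of cases among $n$ sampled subjects is binomial with parameters $n$ and $q_j$, and is used to test
\[
H_0^{(j)}: q_j\le p_j \quad\text{vs.}\quad H_1^{(j)}: q_j>p_j \ .
\]
Write $f_{n,p}$ and $F_{n,p}$ for the binomial mass and distribution functions. For $u\in(0,1)$, let $F_{n,p}^{-1}(u)$ be the least integer $k$ with $F_{n,p}(k)\ge u$. The exact test $\psi_{j,n,\alpha}$ rejects when the number of cases exceeds the critical value $F_{n,p_j}^{-1}(1-\alpha)$, so its power is
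\[
\cP(\psi_{j,n,\alpha}) = 1-F_{n,q_j}\Big(F_{n,p_j}^{-1}(1-\alpha)\Big) \ .
\]
We use the abbreviation
\[
h(n,p) = \frac{1}{\sqrt{2enp(1-p)}} \ .
\]

\begin{theorem}[{\citealp[Theorem~1]{Stoepker2024}}]\label{th:main}
Let $n_2\in\mathbb{N}$, $\alpha\in(0,1)$, $p_2\le q_2\le 1/2$ and $p_2<p_1$. Suppose that
\begin{equation}\label{eq:margins}
\alpha\le \tfrac12-h(n_2,p_2) \ , \qquad \cP(\psi_{2,n_2,\alpha})\ge \tfrac12+2h(n_2,q_2) \ ,
\end{equation}
and that
\begin{equation}\label{eq:ratios}
\frac{q_1}{q_2}\ge\frac{p_1}{p_2} \ , \qquad n_1=\frac{q_2}{q_1}\, n_2 \ .
\end{equation}
Then
\begin{equation}\label{eq:conclusion}
\cP(\psi_{1,\floor{n_1},\alpha}) > \cP(\psi_{2,n_2,\alpha}) - \sqrt{\frac{q_1}{2e\floor{n_1}(1-q_1)}}\;\mathbf{1}\{n_1\notin\mathbb{N}\} \ .
\end{equation}
\end{theorem}

Section~\ref{sec:proofs} contains the proof, which also shows that $\floor{n_1}\ge1$. In the boundary case $q_1=1$, the subtracted term is read as zero if $n_1$ is an integer and as infinite otherwise.

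Condition~\eqref{eq:ratios} says that $n_1p_1\le n_2p_2$ and $n_1q_1=n_2q_2$. The smaller sample thus has no more expected cases at baseline, and equally many during an outbreak. Condition~\eqref{eq:margins} serves only to place the critical value of the second test between $n_2p_2$ and $n_2q_2-1$.

\begin{rem}\label{rem:extra}
The proof gives slightly more than is stated. It does not use $q_2\le 1/2$, and it needs only $h(n_2,q_2)$ in place of $2h(n_2,q_2)$ in~\eqref{eq:margins}. It also yields~\eqref{eq:conclusion} with the fractional part $n_1-\floor{n_1}$ in place of the indicator.
\end{rem}

\section{Final remarks}\label{sec:final}

A sample of size $m+\theta$, with $m$ an integer and $0\le\theta<1$, can be thought of as $m$ subjects together with one more who is sampled with probability $\theta$. This is only a device of the proof, and the tests in Theorem~\ref{th:main} are not randomized. It does, however, explain the last term of~\eqref{eq:conclusion}. Under the assumptions of the theorem, a sample of size exactly $n_1$, used with the critical value of the second test, has level at most $\alpha$ and strictly greater power than that test. The rounding term bounds the probability that the additional subject would have changed the decision.

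\section{Mathematical derivations}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

For real $t\ge0$, write $m=\floor{t}$ and $\theta=t-m$. For integer $k$, define
\begin{equation}\label{eq:interp}
F_{t,p}(k) = (1-\theta)F_{m,p}(k)+\theta F_{m+1,p}(k) = F_{m,p}(k)-\theta p f_{m,p}(k) \ .
\end{equation}
The second equality holds because one more trial carries the count past $k$ exactly when the count equals $k$ and that trial succeeds. Thus $F_{t,p}(k)$ is continuous in $(t,p)$ and nonincreasing in $t$. We use two lemmas, proved in the following subsections.

\begin{lemma}\label{lem:mono}
Let $\mu>0$ and let $k\ge0$ be an integer. On $(0,1]$, the function $p\mapsto F_{\mu/p,\,p}(k)$ is nondecreasing if $k\ge\mu$, and strictly decreasing if $k\le\mu-1$.
\end{lemma}

\begin{lemma}\label{lem:classical}
Let $n\in\mathbb{N}$, $p\in(0,1)$ and $k\in\mathbb{Z}$. Then:
\begin{enumerate}[label=(\roman*),noitemsep]
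\item $F_{n,p}(k)>1/2$ if $k\ge np$, and $F_{n,p}(k)<1/2$ if $k\le np-1$;\label{it:median}
\item $f_{n,p}(k)\le h(n,p)$ \citep{Herzog1947}.\label{it:herzog}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $c=F^{-1}_{n_2,p_2}(1-\alpha)$, $m=\floor{n_1}$ and $\theta=n_1-m$. By Lemma~\ref{lem:classical}\ref{it:herzog} and~\eqref{eq:margins},
\begin{align*}
F_{n_2,p_2}(c-1) &\ge 1-\alpha-h(n_2,p_2)\ge\tfrac12 \ ,\\
F_{n_2,q_2}(c+1) &\le 1-\cP(\psi_{2,n_2,\alpha})+h(n_2,q_2)\le\tfrac12 \ .
\end{align*}
Lemma~\ref{lem:classical}\ref{it:median} therefore gives $n_2p_2<c<n_2q_2-1$. In particular $n_1\ge n_2q_2>1$, so $m\ge1$.

Since $m\le n_2p_2/p_1$ and $p_1>p_2$, monotonicity in $t$ and Lemma~\ref{lem:mono} with $\mu=n_2p_2$ give
\[
F_{m,p_1}(c)\ \ge\ F_{n_2p_2/p_1,\,p_1}(c)\ \ge\ F_{n_2,p_2}(c)\ \ge\ 1-\alpha \ .
\]
Hence the critical value of $\psi_{1,m,\alpha}$ is at most $c$. Since $q_1>q_2$, equation~\eqref{eq:interp} and Lemma~\ref{lem:mono} with $\mu=n_2q_2=n_1q_1$ now give
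\[
1-\cP(\psi_{1,m,\alpha}) \le F_{m,q_1}(c) = F_{n_1,q_1}(c)+\theta q_1f_{m,q_1}(c) < F_{n_2,q_2}(c)+\theta q_1f_{m,q_1}(c) \ .
\]
Here $F_{n_2,q_2}(c)=1-\cP(\psi_{2,n_2,\alpha})$. The last term vanishes if $n_1$ is an integer. Otherwise we may assume $q_1<1$, and Lemma~\ref{lem:classical}\ref{it:herzog} bounds it by $\theta\sqrt{q_1/(2em(1-q_1))}$. This proves~\eqref{eq:conclusion}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}

The function $G(p)=F_{\mu/p,\,p}(k)$ is continuous, so it suffices to find the sign of $G'$ between the isolated points where $\mu/p$ is an integer. On each such interval $m=\floor{\mu/p}$ is constant, $\theta p=\mu-mp$, and
\[
G(p)=F_{m,p}(k)-(\mu-mp)f_{m,p}(k) \ .
\]
For $0<p<1$ we have the usual formulas
\[
\frac{\partial}{\partial p}f_{m,p}(k)=\frac{k-mp}{p(1-p)}\,f_{m,p}(k) \ , \qquad
\frac{\partial}{\partial p}F_{m,p}(k)=-\frac{m-k}{1-p}\,f_{m,p}(k) \ ,
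\]
the second being a telescoping sum of the first. They give
\begin{equation}\label{eq:derivative}
G'(p)=\Big(-\frac{m-k}{1-p}+m-\theta\,\frac{k-mp}{1-p}\Big)f_{m,p}(k)
=\frac{(1-\theta)(k-mp)}{1-p}\,f_{m,p}(k) \ .
\end{equation}
Note that $\mu-1<mp\le\mu$. If $k\ge\mu$, then $G'(p)\ge0$. If $k\le\mu-1$, then $0\le k<mp\le m$, so $f_{m,p}(k)>0$ and $G'(p)<0$. \qed

\subsection{Proof of Lemma~\ref{lem:classical}}

Statement~\ref{it:median} is trivial unless $0\le k\le n-1$. Counting failures instead of successes gives $F_{n,p}(k)=1-F_{n,1-p}(n-1-k)$. This identity exchanges the two assertions, so it suffices to prove both for $p\ge1/2$. Lemma~\ref{lem:mono} with $\mu=np$, followed by monotonicity in $t$, gives
\begin{align*}
F_{n,p}(k) &\ge F_{2np,\,1/2}(k)\ge F_{2k,\,1/2}(k)>\tfrac12 &&\text{if } k\ge np \ ,\\
F_{n,p}(k) &\le F_{2np,\,1/2}(k)\le F_{2k+2,\,1/2}(k)<\tfrac12 &&\text{if } k\le np-1 \ .
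\end{align*}
The strict inequalities hold because the number of heads in $2j$ fair tosses is symmetric about $j$ and equals $j$ with positive probability.

For statement~\ref{it:herzog} we may take $0\le k\le n$. As a function of $p$, the quantity $\sqrt{p(1-p)}\,f_{n,p}(k)$ is largest at $p=(k+\frac12)/(n+1)$, where it equals
\[
M_k=\frac{n!}{(n+1)^{n+1}}\,b_k\,b_{n-k} \ , \qquad\text{with } b_j=\frac{(j+\frac12)^{j+1/2}}{j!} \ .
\]
For $j\ge1$, the difference
\[
\log b_j-\log b_{j-1}=\int_{j-1/2}^{j+1/2}(1+\log x)\,dx-\log j
=1+\int_0^{1/2}\log\Big(1-\frac{s^2}{j^2}\Big)\,ds
\]
increases with $j$. Hence $\log M_k$ is convex in $k$. As $M_0=M_n$, we conclude that
\[
M_k\le M_0\le\max_{p>0}\sqrt{p}\,e^{-np}=\frac{1}{\sqrt{2en}} \ ,
\]
which is the required bound. \qed

\begin{thebibliography}{99}
\small

\bibitem[Anderson and Samuels(1967)]{Anderson1967}
Anderson, T.~W. and S.~M. Samuels (1967).
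Some inequalities among binomial and Poisson probabilities.
In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Volume~1, pp.~1--12. University of California Press.

\bibitem[Chernick and Liu(2002)]{Chernick2002}
Chernick, M.~R. and C.~Y. Liu (2002).
The saw-toothed behavior of power versus sample size and software solutions.
\emph{The American Statistician} 56(2), 149--155.

\bibitem[Gleser(1975)]{Gleser1975}
Gleser, L.~J. (1975).
On the distribution of the number of successes in independent trials.
\emph{Annals of Probability} 3(1), 182--188.

\bibitem[Herzog(1947)]{Herzog1947}
Herzog, F. (1947).
Problem 4186.
\emph{The American Mathematical Monthly} 54(8), 485--487.

\bibitem[Hoeffding(1956)]{Hoeffding1956}
Hoeffding, W. (1956).
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics} 27(3), 713--721.

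\bibitem[Jogdeo and Samuels(1968)]{Jogdeo1968}
Jogdeo, K. and S.~M. Samuels (1968).
Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation.
\emph{Annals of Mathematical Statistics} 39(4), 1191--1195.

\bibitem[Kaas and Buhrman(1980)]{Kaas1980}
Kaas, R. and J.~M. Buhrman (1980).
Mean, median and mode in binomial distributions.
\emph{Statistica Neerlandica} 34(1), 13--18.

\bibitem[Pinelis(2020)]{Pinelis2020}
Pinelis, I. (2020).
Monotonicity properties of the Poisson approximation to the binomial distribution.
arXiv:2008.01125.

\bibitem[Stoepker(2024)]{Stoepker2024}
Stoepker, I.~V. (2024).
Efficient sampling in disease surveillance through subpopulations: Sampling canaries in the coal mine.
arXiv:2405.10742.

\bibitem[Wiklund(2023)]{Wiklund2023}
Wiklund, T. (2023).
Another look at binomial and related distributions exceeding values close to their centre.
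arXiv:2308.05435.

\end{thebibliography}

\end{document}
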